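\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathfrak F}
\newcommand{\N}{\mathcal N}

\title{Blockwise Mixed Membership Models with Subject-Specific Periods: Identifiability and Optimal Rates under a Minimum Period Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients with a progressive disease change state at different, unrecorded times. Yet the identifiability theory of the blockwise mixed membership model (BM$^3$) requires one block structure for all subjects, and that of hidden Markov models requires Markov dynamics. We replace both requirements by a lower bound $L$ on the number of visits in a period, assuming that responses are independent given the latent trajectory. Our main theorem is an equivalence. Over any family of response distributions, the longitudinal model with an arbitrary law of trajectories is identifiable for every follow-up of at least $L$ visits if and only if the static mixture with $L$ replicates of each symptom is identifiable. Thus $L=2K-1$ suffices for $K$ arbitrary profiles and is sharp, a rank condition permits shorter periods, and $L=2$ suffices for Gaussian responses with a continuum of states. For the Dirichlet BM$^3$ with time-invariant profiles, at least two symptom groups and at most one cut-point per group, the law of the cut-points needs no restriction. Rank, nondegeneracy and follow-up conditions then identify all parameters, including the numbers of profiles, groups and subpopulations. Finally, consider categorical responses with $G$ groups and at most $R$ periods. If $L\ge2K-1$, there are at least $RL$ visits and $GR(K-1)\ge2K$, then the minimax Wasserstein rate for the law of the trajectory is $n^{-1/\{2GR(K-1)\}}$, whether or not the blocks are known.
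\end{abstract}

\section{Introduction}
\subsection{Background}
Two central questions in the study of Parkinson's disease are when each clinical domain deteriorates and how this timing differs between patients. Kang and Gu (2024) approached them with the blockwise mixed membership model (BM$^3$), which builds on the dimension-grouped model of Gu et al.\ (2023). Symptoms are divided into groups and visits into periods, and all responses in one block follow the same extreme profile. In their analysis of the Parkinson's Progression Markers Initiative (PPMI), the cut-points between periods depend on a latent subpopulation. Their conclusions about fast and slow progression come from these cut-points.

Their identifiability theorems concern a different model, in which all subjects share one partition into blocks. The theorems do not say whether a distribution of cut-points can be recovered from data. More generally, one would like to know when the distribution of entire disease courses is determined by noisy longitudinal responses if no model of progression is imposed. This article gives an exact answer for courses whose periods have a prescribed minimum length.

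\subsection{Challenges from Subject-Specific Periods}
There are three difficulties. First, results for latent class models need responses that are known to share a latent state. This is true of arguments based on Kruskal's theorem (Kruskal, 1977; Allman et al., 2009), and of the theorem of Vandermeulen and Scott (2019) that $2K-1$ replicates identify any mixture of $K$ distributions. When cut-points vary between subjects, any two interior visits may be separated by one. With a bounded number of visits, a subject's cut-points cannot be located consistently either.

Second, existing results for changing states rely on structure that we wish to avoid. Nonparametric hidden Markov models are identifiable under conditions on the transition matrix (Gassiat et al., 2016; Alexandrovich et al., 2016), but a mixture of fast and slow progressors is in general not Markov. The correspondence of Do et al.\ (2025) between admixtures and mixtures uses the Dirichlet law and exchangeable observations. Balsells-Rodas et al.\ (2024, 2026) allow general regime processes. Their arguments rest on linear independence across a whole family of densities, such as a Gaussian family, which categorical and nonparametric families lack.

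Third, some restriction is unavoidable, and bounding the number of periods is not enough. If three response distributions satisfy $u=(u_++u_-)/2$, then for every number of visits $T$,
\[
u^{\otimes T}=2^{-T}u_+^{\otimes T}+\sum_{t=1}^T2^{-t}\,u_+^{\otimes(t-1)}\otimes u_-\otimes u^{\otimes(T-t)}.
\]
A population in which nobody changes is therefore indistinguishable from one in which almost everybody does, with at most three periods each. The example depends on periods that last a single visit.

\subsection{Our Contributions}
Suppose that every period lasts at least $L$ visits. An observer who knew the cut-points would have $L$ replicates of each state. We show that the same identifying power is available without the cut-points.

The first step is an exact identity. It expresses the law of $L$ replicates of the state at any visit as a signed sum of observable marginals (Theorem~\ref{thm:rep}). The main result is that the law of the \emph{whole trajectory} is identifiable exactly when the static model with $L$ replicates is (Theorem~\ref{thm:eq}). Every identifiability theorem for replicated mixtures thereby becomes a theorem for longitudinal data with arbitrary dependence over time and across symptoms. This includes continuous responses, whose identifiability Kang and Gu leave open, and continuous latent states.

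We then allow the first and last periods to be short. Under rank and nondegeneracy conditions, this yields identifiability of the Dirichlet model fitted to the PPMI data, with any number of subpopulations and a common visit schedule (Theorem~\ref{thm:bm}). For categorical responses with $K$ profiles and $L\ge2K-1$, we also find the minimax rate for the law of the trajectory, except when there are very few blocks. Knowing the blocks does not improve this rate (Theorem~\ref{thm:rate}).

The closest precursor of our identity is difference-based variance estimation under jumps (M\"uller and Stadtm\"uller, 1999; Hao et al., 2023). The case $L=2$, applied to products and summed over a circular time index, gives the unbiased estimator $\hat\alpha_2$ of Hao et al. Our rate analysis borrows polynomial interpolation of Lipschitz test functions from Wu and Yang (2020) and one-dimensional projections from Doss et al.\ (2023). Pham et al.\ (2026) use smoothing and interpolation to study hidden Markov models.

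Section 2 sets up the model and the identity, Section 3 treats identifiability, Section 4 treats inference, and Section 5 discusses limitations. Complete proofs follow in the Supplementary Material.

\section{Model with Subject-Specific Periods}
\subsection{Notation and Setup}
Write $[m]=\{1,\dots,m\}$. Each of $n$ independent subjects is observed on $p$ symptoms at $T$ visits, and we omit the subject index. The response $y_{j,t}$ lies in a Polish space $\mathcal Y_j$, which may be finite. A \emph{state} is a vector $u=(u_1,\dots,u_p)$, where $u_j$ is a probability distribution on $\mathcal Y_j$. A \emph{trajectory} $\theta=(\theta_{j,t})$ specifies a state $\theta_t$ at each visit. The trajectory is drawn from an unknown law $\nu$. Given $\theta$, the responses are independent with $y_{j,t}\sim\theta_{j,t}$. The observed law is
\[
P_\nu=\int\bigotimes_{j,t}\theta_{j,t}\;d\nu(\theta).
\]
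We write $\nu_t$ for the law of $\theta_t$.

A \emph{run} of a sequence is a maximal interval on which it is constant.

\begin{definition}[Persistence]
A trajectory is $L$-persistent if, for each symptom $j$, all runs of $(\theta_{j,1},\dots,\theta_{j,T})$ have length at least $L$. It is $L$-persistent in the interior if this holds for all runs except possibly the first and last. A law $\nu$ has either property if $\nu$-almost every trajectory does.
\end{definition}

Blockwise models with time-invariant profiles are the special case
\begin{equation}\label{eq:block}
\theta_{j,t}=\lambda_{j,\,z_{s_j,t}}.
\end{equation}
Here $s$ maps $[p]$ onto $G$ symptom groups, $\Lambda=(\lambda_{j,k})$ contains $K$ extreme profiles, and the label $z_{g,t}\in[K]$ is constant on each period of group $g$. A run is a union of periods, so a minimum period length implies persistence. Unless stated otherwise, the joint law of periods and labels is arbitrary.

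Our benchmark is the \emph{replicate model}. A state is drawn from a distribution $\mu$, and each symptom is measured $L$ times independently. The resulting law is
\[
Q_\mu=\int\bigotimes_{j=1}^p u_j^{\otimes L}\;d\mu(u).
\]

\subsection{Key Replicate Identity}
Fix a visit $t$, and put $r_0=\max(1,t-L+1)$ and $r_1=\min(t,T-L+1)$. Define windows and punctured windows, each of size $L$, by
\[
I_r=\{r,\dots,r+L-1\}\quad(r_0\le r\le r_1),\qquad
J_r=\{r,\dots,r+L\}\setminus\{t\}\quad(r_0\le r<r_1).
\]
For distributions $x_1,\dots,x_T$ on one space, let $x^I$ be the product of the $x_i$, $i\in I$, in increasing order of $i$.

\begin{theorem}[Replicates without Cut-Points]\label{thm:rep}
If $t$ belongs to a run of $(x_1,\dots,x_T)$ of length at least $L$, then
\begin{equation}\label{eq:id}
\sum_{r=r_0}^{r_1}x^{I_r}-\sum_{r=r_0}^{r_1-1}x^{J_r}=x_t^{\otimes L}.
\end{equation}
Consequently, if $\nu$ is $L$-persistent, then each $Q_{\nu_t}$ is a signed sum of marginals of $P_\nu$, and the form of the sum does not depend on $\nu$. If $\nu$ is $L$-persistent in the interior, the same holds for $L\le t\le T-L+1$.
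\end{theorem}

For a binary symptom with $L=2$, the identity says that $y_{t-1}y_t+y_ty_{t+1}-y_{t-1}y_{t+1}$ is unbiased for the squared success probability at visit $t$. It does not matter which neighbor shares the state.

Since \eqref{eq:id} holds trajectory by trajectory, it also applies to a single deterministic $L$-persistent sequence. For $|f|\le1$, put $Z_t=\sum_r f(y_{I_r})-\sum_r f(y_{J_r})$. Then $|Z_t|\le2L-1$, and $Z_t$ and $Z_{t'}$ are independent when $|t-t'|\ge2L-1$. Hence $T^{-1}\sum_tZ_t$ is unbiased for $T^{-1}\sum_t\int f\,dx_t^{\otimes L}$, with variance at most $(2L-1)^2(4L-3)/T$. This holds even when the number of cut-points is proportional to $T$.

\section{Model Identifiability}
\subsection{Arbitrary Laws of Progression}
Let $\F$ be a family of Borel sets of states, describing what is known about the profiles. For example, $\F$ may consist of all sets of at most $K$ states.

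\begin{definition}[Strict Identifiability]
The replicate model over $\F$ consists of all $\mu$ concentrated on some member of $\F$. The longitudinal model over $\F$ consists of all $L$-persistent $\nu$ for which some member of $\F$ contains $\theta_1,\dots,\theta_T$ almost surely. These models are identifiable if $\mu\mapsto Q_\mu$ and $\nu\mapsto P_\nu$, respectively, are one-to-one on them.
\end{definition}

\begin{theorem}[Equivalence]\label{thm:eq}
For any $\F$ and any $L\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] The replicate model over $\F$ is identifiable.
\item[(ii)] The longitudinal model over $\F$ is identifiable for every $T\ge L$.
\end{enumerate}
If (i) fails, the longitudinal model is unidentifiable whenever $T$ is a multiple of $L$.
\end{theorem}

Theorem~\ref{thm:rep} alone gives only the marginals $\nu_t$. It uses up the visits around $t$, so it cannot be applied at all visits jointly. The proof of Theorem~\ref{thm:eq} shows that the joint law is recovered nonetheless, with no additional visits. This law includes the joint distribution of all the times at which symptoms change, and hence the probability of each order of deterioration.

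For a checkable criterion, consider the $pL$ cells of the replicate model. We say that a finite set $\Theta$ of states has \emph{three views} if the cells can be split into three sets, on each of which the $|\Theta|$ product distributions are linearly independent. This is the usual Kruskal condition. In \eqref{eq:block}, suppose that the $K$ profiles of each group have three views among that group's cells. Taking tensor products shows that the set of all $K^G$ states then has three views.

\begin{corollary}\label{cor:ex}
Let $T\ge L$. The longitudinal model is identifiable in each of the following cases.
\begin{enumerate}
\item[(a)] Each symptom has at most $K$ response distributions, which are unknown and arbitrary, and $L\ge2K-1$.
\item[(b)] The states lie in an unknown finite set, of unknown size, that has three views.
\item[(c)] Each $\theta_{j,t}$ is a Gaussian distribution on $\mathbb R$ with arbitrary mean and variance, and $L\ge2$.
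\end{enumerate}
The bound in (a) cannot be lowered, even for one binary symptom, and neither can the bound in (c).
\end{corollary}

Part (a) needs no rank condition and no symptom groups. It therefore allows the grouping of symptoms to vary between subjects as well. In part (b), $L=3$ suffices for a single symptom with linearly independent profiles, however many there are. In part (c), $\nu$ need not be discrete.

\subsection{Short First and Last Periods}
Follow-up may begin or end close to a cut-point. At the price of two more visits per interior run, the central part of the trajectory remains identifiable.

\begin{proposition}\label{prop:cens}
Let $\F$ be a family of finite sets over which the replicate model with $L$ replicates is identifiable, and let $T\ge3L$. Consider the laws $\nu$ that are $(L+2)$-persistent in the interior and have all their states in one member of $\F$. Among these laws, $P_\nu$ determines the law of $(\theta_{L+1},\dots,\theta_{T-L})$.
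\end{proposition}

If each symptom changes at most once, there are no interior runs. The persistence assumption is then automatically satisfied.

\subsection{Dirichlet BM$^3$ with Random Cut-Points}
We now specialize \eqref{eq:block} to the following generative process, where $\alpha$ has positive entries.
\begin{enumerate}
\item Draw $v=(v_1,\dots,v_G)$ from a distribution $w$. The set $v_g\subseteq\{2,\dots,T\}$ lists the visits at which group $g$ starts a new period.
\item Independently draw $\pi\sim\text{Dirichlet}(\alpha_1,\dots,\alpha_K)$.
\item Give each period of each group an independent label from $\pi$.
\end{enumerate}
The model of Kang and Gu with $C$ latent subpopulations is the case in which $w$ has $C$ atoms. Fix $L\ge2$ with $T\ge2L-1$, and consider the following conditions.
\begin{enumerate}
\item[(A1)] $G\ge2$ and $K\ge2$. In each group, every period other than the first and last has at least $L$ visits, $w$-almost surely.
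\item[(A2)] The $K$ profiles of each group have three views among the cells formed by $L$ replicates of that group's symptoms.
\item[(A3)] No symptom has the same distribution under all profiles. Each group contains a symptom whose $K$ distributions are distinct.
\end{enumerate}

\begin{theorem}[Strict Identifiability of the BM$^3$]\label{thm:bm}
Let $(G,K,s,\Lambda,\alpha,w)$ satisfy (A1)--(A3). Suppose that a second parameter gives the same observed law, and that it either satisfies (A1)--(A3), or satisfies (A1) and has the same $G$ and $K$. Then the two parameters agree up to relabeling of profiles and groups.
\end{theorem}

In particular, the number of subpopulations, their proportions and their cut-points are identified, with no upper bound on that number.

Conditions (A2) and (A3) are easy to check generically. Suppose that symptom $j$ has $d_j\ge2$ categories and that a view contains $a_j$ of its replicates. The possible product distributions on this view span a space of dimension $\prod_j\binom{a_j+d_j-1}{a_j}$. If this number is at least $K$, some $K\times K$ minor is a nonzero polynomial in $\Lambda$, so the view has rank $K$ for almost every $\Lambda$. Condition (A3) also holds for almost every $\Lambda$.

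As an example, the PPMI fit has $K=3$, $d_j=4$, at least three symptoms in each of four groups, and at most one cut-point per group. Then (A1) holds for every $w$, and (A2) holds generically with $L=2$. With a common schedule of $T\ge3$ visits, this model is generically identifiable even if every patient has individual cut-points.

\section{Bayesian Inference and Rates of Estimation}
In this section, the responses are categorical with $d_j\ge2$, and we view $\theta_{j,t}$ as a probability vector.

Theorem~\ref{thm:bm} justifies selecting and estimating the model in a single Bayesian analysis. The argument is the one used for finite mixtures by Miller (2023).

\begin{corollary}[Posterior Consistency]\label{cor:post}
Take any prior on $(G,K,s,\Lambda,\alpha,w)$ under which (A1)--(A3) hold almost surely. For prior-almost every true parameter, the posterior is consistent up to relabeling. Moreover, the posterior probability of the true $G$, $K$, grouping and support of $w$ tends to one almost surely.
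\end{corollary}

We next return to arbitrary laws of progression. Fix $K\ge2$, $G\le p$, $L\ge2K-1$ and $T\ge RL$. Let $\N$ be the compact class of laws of \eqref{eq:block} in which each row of $z$ has at most $R$ runs, all of length at least $L$. The grouping, the profiles and the law of $z$ are otherwise unrestricted. In particular, profiles need not be separated. Let $\hat P_n$ be the empirical distribution, and let $\hat\nu$ minimize $\|P_\nu-\hat P_n\|_1$ over $\N$. Write $W_1$ for the Wasserstein distance associated with the Euclidean distance between trajectories.

\begin{theorem}[Rates of Estimation]\label{thm:rate}
The following hold, with positive constants depending only on $p,T,G,R,K,L,(d_j)$ and on the indicated subscripts.
\begin{enumerate}
\item[(a)] For every polynomial $F$ in the entries of $\theta$,
\[
\sup_{\nu\in\N}\E_\nu\Big|\int F\,d\hat\nu-\int F\,d\nu\Big|\le c_F\,n^{-1/2}.
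\]
\item[(b)] If $D:=GR(K-1)\ge2K$, then
\[
c\,n^{-1/(2D)}\le\inf_{\tilde\nu}\sup_{\nu\in\N}\E_\nu W_1(\tilde\nu,\nu)\le\sup_{\nu\in\N}\E_\nu W_1(\hat\nu,\nu)\le c'\,n^{-1/(2D)}.
\]
The lower bound remains valid when the grouping and all periods are known.
\item[(c)] If every symptom takes $K$ distinct response distributions with positive probability under $\nu\in\N$, then $\E_\nu W_1(\hat\nu,\nu)\le c_\nu\,n^{-1/2}$.
\end{enumerate}
\end{theorem}

The condition in (b) holds whenever there are at least four blocks, that is, $GR\ge4$. A single $K$-component mixture has minimax rate $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here each block instead contributes $K-1$ to the exponent $D$. The slow rate comes from unrestricted dependence between blocks with nearly equal profiles. Not knowing the blocks affects only the constant. At a fixed truth as in (c), the rate is parametric, and the proof gives this rate for the probability of each trajectory once the profiles are matched.

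\section{Discussion}
A minimum period length reduces the identifiability of latent disease courses to that of a static replicated mixture. The reduction is exact, and it requires neither common cut-points nor a model for transitions.

Several limitations remain. First, response distributions must be constant within a period. The theorems of Kang and Gu allow time-varying profiles when the blocks are common to all subjects, and we do not cover that case. Second, conditional independence given the trajectory excludes feedback from observed responses to later states, as could arise through treatment. Third, we assume a common visit schedule, and we do not identify the joint law of cut-points that never fall within one subject's follow-up. Finally, we have not optimized the constants in Theorem~\ref{thm:rate} or shown that $\hat\nu$ can be computed efficiently.

\section*{Supplementary Material}
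\subsection*{S.1\quad Proof of Theorem~\ref{thm:rep}}
Choose $r^*\in[r_0,r_1]$ such that $x$ equals $u=x_t$ throughout $I_{r^*}$. If $r^*\le r<r_1$, then $x_r=\dots=x_t=u$, so
\[
x^{J_r}=u^{\otimes(t-r)}\otimes x_{t+1}\otimes\dots\otimes x_{r+L}=x^{I_{r+1}}.
\]
If $r_0\le r<r^*$, then $x_t=\dots=x_{r+L}=u$, so
\[
x^{J_r}=x_r\otimes\dots\otimes x_{t-1}\otimes u^{\otimes(r+L-t)}=x^{I_r}.
\]
The punctured windows therefore cancel every window except $I_{r^*}$. This proves \eqref{eq:id}.

Apply the identity to each symptom, take the tensor product over symptoms, and integrate with respect to $\nu$. Each resulting term is a marginal of $P_\nu$, and their signed sum is $Q_{\nu_t}$. For the last assertion, if $L\le t\le T-L+1$, then a first or last run containing $t$ has length at least $L$. \qed

\subsection*{S.2\quad Proof of Theorem~\ref{thm:eq}}
Suppose that (i) fails, so that $Q_\mu=Q_{\mu'}$ for some $\mu\ne\mu'$ in the model. If $L$ divides $T$, split the visits into consecutive stretches of length $L$. Draw one state for each stretch, independently, from $\mu$ or from $\mu'$. This gives two distinct $L$-persistent laws with the same observed law.

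Now assume (i), and let $P_\nu=P_{\nu'}$. By Theorem~\ref{thm:rep} and (i), $\nu_t=\nu'_t$ for every $t$. Hence one set $\Theta\in\F$ contains all the states under both laws. We shall use the following form of (i):
\begin{equation}\label{eq:signed}
\text{a finite signed measure $m$ on $\Theta$ with $Q_m=0$ is zero.}
\end{equation}
Indeed, such an $m$ has total mass zero. If it were nonzero, its normalized positive and negative parts would contradict (i).

Put $\sigma=\nu-\nu'$ and $u(f)=\int f\,du$. All test functions below are bounded and Borel, and all identities are on $L$-persistent trajectories. A \emph{monomial} is a product of factors $\theta_{j,t}(f_{j,t})$ over distinct cells $(j,t)$. We prove by induction on $t$ the statement
\[
(H_t)\qquad\int h_1(\theta_1)\cdots h_t(\theta_t)\,M\,d\sigma=0
\]
for all $h_1,\dots,h_t$ and all monomials $M$ in the visits after $t$. Statement $(H_0)$ is the equality $P_\nu=P_{\nu'}$, and $(H_T)$ implies $\sigma=0$.

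Assume $(H_{t-1})$. If $t>T-L+1$, no run starts at $t$. Then $\theta_t=\theta_{t-1}$, and $(H_t)$ follows. Otherwise, fix $h_1,\dots,h_{t-1}$ and a monomial $M'$ in the visits from $t+L$ onward. Define the signed measure
\[
d\tau=h_1(\theta_1)\cdots h_{t-1}(\theta_{t-1})\,M'\,d\sigma.
\]
Let $\mathcal A_j$ be the linear span of the functions $g(\theta_{t-1})\prod_{r=0}^{L-1}\theta_{j,t+r}(f_r)$, where $g$ is constant if $t=1$. By $(H_{t-1})$,
\begin{equation}\label{eq:orth}
\int\prod_{j=1}^pA_j\,d\tau=0\qquad\text{whenever }A_j\in\mathcal A_j\text{ for all }j.
\end{equation}

\emph{Step 1: replicates of the current state belong to $\mathcal A_j$.} Call $\phi(u)=\prod_{r=0}^{L-1}u(f_r)$ a \emph{replicate product}. We claim that $\phi(\theta_{j,t})\in\mathcal A_j$. For $t=1$ this is immediate, since the first $L$ visits share a state. For $t\ge2$, put $a=\theta_{j,t-1}$. Then
\[
\phi(\theta_{j,t})=\phi(a)+\sum_{r=0}^{L-1}\{\theta_{j,t}(f_r)-a(f_r)\}\prod_{i<r}a(f_i)\prod_{i>r}\theta_{j,t+i}(f_i).
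\]
If $\theta_{j,t}=a$, every summand vanishes. If not, a run starts at $t$, so $\theta_{j,t+i}=\theta_{j,t}$ for $0\le i<L$ and the sum telescopes. The right side belongs to $\mathcal A_j$, which proves the claim.

\emph{Step 2: the visits used in Step 1 can be used again.} For each $j$, fix $M_j=\prod_{r=0}^{L-1}\theta_{j,t+r}(f_{j,r})$. Let $\phi_j$ be the replicate product with the same test functions, and put
\[
N_j=M_j-\phi_j(\theta_{j,t})\in\mathcal A_j.
\]
This function vanishes when a run of symptom $j$ starts at $t$. In particular, it is identically zero if $t=1$. For $t\ge2$ and any replicate product $\psi_j$, it follows that
\[
N_j\,\psi_j(\theta_{j,t})=N_j\,\psi_j(\theta_{j,t-1})\in\mathcal A_j.
\]
For $S\subseteq[p]$, let $m_S$ be the image of $(\prod_{j\in S}N_j)\,d\tau$ under $\theta\mapsto\theta_t$. The last display, Step 1 and \eqref{eq:orth} give $\int\prod_j\psi_j(u_j)\,dm_S(u)=0$ for all replicate products $\psi_1,\dots,\psi_p$. Thus $Q_{m_S}=0$, and $m_S=0$ by \eqref{eq:signed}. Expanding $M_j=\phi_j(\theta_{j,t})+N_j$, we obtain
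\[
\int h_t(\theta_t)\prod_jM_j\,d\tau=\sum_{S\subseteq[p]}\int h_t(u)\prod_{j\notin S}\phi_j(u_j)\,dm_S(u)=0.
\]
Taking $f_{j,0}=1$ for all $j$ gives $(H_t)$. \qed

\subsection*{S.3\quad Proof of Corollary~\ref{cor:ex}}
By Theorem~\ref{thm:eq}, it is enough to consider the replicate model. The arguments for this model are standard, and we include them for completeness. Note that finitely many distinct distributions have distinct means for some bounded $f$, because a real vector space is not a finite union of proper subspaces.

(a) Two competing mixtures involve at most $2K$ distributions $u_j$ of symptom $j$. For $f$ as above, the functions $u_j(f)^i$ with $0\le i\le2K-1$ give a Vandermonde matrix. Hence the $u_j^{\otimes L}$ are linearly independent, and so are their tensor products over $j$. The two mixing measures therefore agree.

For sharpness, let $B$ be Binomial$(2K-1,1/2)$. Take the success probability $(B+1)/(2K+1)$, conditioned on $B$ being even or odd. These two distributions have $K$ atoms each. Their first $2K-2$ moments agree, since a finite difference of order $2K-1$ annihilates polynomials of lower degree.

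(b) Apply the following lemma to whichever mixture has more atoms. A subset of a set with three views also has three views.

\begin{lemma}\label{lem:kr}
Suppose that the support of $\mu$ has $N$ states and three views, and that $\mu'$ has at most $N$ support points. If $Q_\mu=Q_{\mu'}$, then $\mu=\mu'$.
\end{lemma}
\begin{proof}
The case $N=1$ is clear. For each $j$, the distributions that occur span a finite-dimensional space. Choose a finite partition of $\mathcal Y_j$ such that recording the masses of its sets is injective on this space. This preserves linear independence and reduces the problem to finite sample spaces.

The three views now express $Q_\mu$ as a sum of $N$ rank-one three-way arrays whose factor matrices have full column rank. By Kruskal (1977), such an array is not a sum of fewer rank-one arrays, and its $N$ summands are unique. Normalizing the summands and taking their marginals recovers the weights and the states.
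\end{proof}

(c) Let $m$ and $\omega$ be the vectors of means and variances. The characteristic function of two replicates, evaluated at $(\xi,\xi')$, is $\int\exp(i\,a^\top m-b^\top\omega)\,d\mu$, where $a_j=\xi_j+\xi_j'$ and $b_j=(\xi_j^2+\xi_j'^2)/2$. For fixed $a$, every $b$ with $b_j\ge a_j^2/4$ for all $j$ is attained. Uniqueness of Laplace transforms in $b$, followed by uniqueness of Fourier transforms in $a$, determines $\mu$. One replicate is insufficient, because $N(0,2)$ is a location mixture of Gaussians with unit variance. \qed

\subsection*{S.4\quad Proof of Proposition~\ref{prop:cens}}
Put $I=\{L+1,\dots,T-L\}$, and let $P_\nu=P_{\nu'}$. By Theorem~\ref{thm:rep}, the marginals at visits in $I$ agree. Both laws therefore have their states on $I$ in one finite set $\Theta\in\F$. For a trajectory $\xi$ on $I$, define the signed measure
\[
V_\xi=\sum_{\theta:\,\theta|_I=\xi}\{\nu(\theta)-\nu'(\theta)\}\bigotimes_{j,t}\theta_{j,t}.
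\]
Then $\sum_\xi V_\xi=0$. It suffices to show that each $V_\xi$ is zero, since its total mass is the difference between the two probabilities of $\xi$.

Suppose otherwise. Among the $\xi$ with $V_\xi\ne0$, choose one whose jump set $J=\{(j,c):\xi_{j,c}\ne\xi_{j,c-1}\}$ is maximal under inclusion. Choose $f_j$ with distinct means under the distributions of symptom $j$ in $\Theta$. For each $(j,c)\in J$, integrate out the two adjacent cells against $f_j(y_{j,c})-f_j(y_{j,c-1})$. These pairs of cells are disjoint. The operation annihilates every term whose jump set does not contain $J$. By maximality, the surviving terms are the nonzero $V_\xi$ with jump set exactly $J$.

Assign $L$ unused cells to each run of such a $\xi$, as follows.
\begin{itemize}
\item For a run that begins with a jump at $c$, take visits $c+1,\dots,c+L$.
\item For the first run, if it is followed by a jump at $c$, take visits $c-L-1,\dots,c-2$.
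\item For a symptom with no jump, take the first $L$ visits of $I$.
\end{itemize}
These cells depend only on $J$. By $(L+2)$-persistence in the interior, they are distinct, and they carry the value of the run in every admissible extension $\theta$ of $\xi$. The relation thus takes the form
\[
\sum_\xi\Big(\bigotimes_{\text{runs of }\xi}u^{\otimes L}\Big)\otimes V'_\xi=0,
\]
where $u$ is the value on the run and each $V'_\xi$ is a nonzero signed measure on the remaining cells.

We claim that the first factors are linearly independent. Group the runs by starting time. Once the earlier values are fixed, the possible factors for the runs starting at time $t$ are linearly independent. Indeed, tensoring them with the fixed factors of the continuing runs gives the replicate laws of distinct states in $\Theta$, which are independent by \eqref{eq:signed}. Induction over starting times proves the claim and gives a contradiction. \qed

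\subsection*{S.5\quad Proofs of Theorem~\ref{thm:bm} and Corollary~\ref{cor:post}}
\emph{Step 1: the state at visit $L$.} Theorem~\ref{thm:rep} determines $Q_{\nu_L}$. Given $\pi$, the labels of the $G$ groups at this visit are independent with law $\pi$, whatever the cut-points. Hence $\nu_L$ has $K^G$ atoms, and by (A2) its support has three views. The competitor either has at most $K^G$ atoms or has three views itself. Lemma~\ref{lem:kr} shows that both parameters give the same $\nu_L$.

\emph{Step 2: the groups.} Join symptoms $j$ and $l$ if the support of $(\theta_{j,L},\theta_{l,L})$ is not the product of the two marginal supports. Symptoms in different groups are never joined, under either parameter, because all pairs of labels have positive probability. Within a true group, (A3) provides a symptom with $K$ distinct distributions. It is joined to every other symptom of the group, since the pair takes $K$ values and the product of the supports has at least $2K$.

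The true groups are thus the connected components of this graph, and each is contained in a group of the competitor. The two groupings coincide, by symmetry if the competitor satisfies (A3), and by counting if it has the same $G$. The support of $\nu_L$ then shows that the two parameters have the same $K$ and the same set of profiles in each group.

\emph{Step 3: the labels and $\alpha$.} Put $\alpha_0=\sum_k\alpha_k$. For $g\ne g'$,
\[
\frac{\mathbb P(z_{g,L}=k,\ z_{g',L}=l)}{\mathbb P(z_{g,L}=k)\,\mathbb P(z_{g',L}=l)}=\frac{\alpha_0}{\alpha_0+1}\Big(1+\frac{\mathbf 1\{k=l\}}{\alpha_k}\Big).
\]
The smallest of these ratios determines $\alpha_0$, and the larger ones match the labels across groups. The marginal probabilities $\alpha_k/\alpha_0$ then determine $\alpha$.

\emph{Step 4: the cut-points.} Let $P^v$ be the observed law given $v$, which is now the same for both parameters. Suppose that the competitor has $\bar w\ne w$, so that $\sum_v\{w(v)-\bar w(v)\}P^v=0$ is a nontrivial relation. Choose $v$ maximal under groupwise inclusion among those with a nonzero coefficient. We construct a statistic $H$ whose mean is nonzero under $P^v$ and zero under every $P^{v'}$ with $v'\not\supseteq v$. This contradicts the relation.

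Consider a group $g$ with $v_g\ne\emptyset$. Choose a symptom $j$ in it and a bounded $f$ such that $\lambda_{j,k}(f)$ is not constant in $k$. Let $k_+$ and $k_-$ maximize and minimize this mean. For each $c\in v_g$, include in $H$ the factor $f(y_{j,c})-f(y_{j,c-1})$. Since $L\ge2$, these factors use distinct cells.

Prescribe the labels $k_+,k_-,k_+,\dots$ alternately along the periods of the group. Call a period \emph{long} if it has at least $L$ visits. Within $L$ visits of a long period, the difference factors use at most two cells, so one of the three views in (A2) is untouched. Include in $H$ a bounded function of that view whose mean is one under the prescribed profile and zero under the others. Let $H$ be the product of all these factors over all groups. The factors are conditionally independent given the trajectory.

If $v'\not\supseteq v$, some difference factor has conditional mean zero under $P^{v'}$, so $H$ has mean zero. Under $P^v$, the conditional mean of $H$ vanishes unless the long periods carry their prescribed labels. Every cut-point is adjacent to a long period, by (A1) and $T\ge2L-1$. As $k_+$ and $k_-$ are extreme, the conditional mean of each difference factor then has a fixed weak sign. All these means are nonzero when every period carries its prescribed label, which has positive probability. So $H$ has nonzero mean under $P^v$. \qed

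\medskip
For Corollary~\ref{cor:post}, fix the labels by lexicographic order. Give $G$, $K$, $s$ and the support of $w$ the discrete topology. The parameter space is then a Borel subset of a Polish space, on which the map to the observed law is measurable and, by Theorem~\ref{thm:bm}, one-to-one. Under these conditions, the theorem of Doob (1949) gives posterior consistency at prior-almost every parameter. \qed

\subsection*{S.6\quad Proof of Theorem~\ref{thm:rate}}
The symbol $\lesssim$ hides constants of the kind allowed in the theorem. We first prove three lemmas. The first will show that moments of every order depend stably on the observed law.

\begin{lemma}\label{lem:mom}
Let $A\subset[0,1]^d$ have at most $L+1$ points, and let $F(x_1,\dots,x_T)$ be a polynomial in vectors $x_t\in\mathbb R^d$. On the $L$-persistent sequences in $A^T$, $F$ agrees with a polynomial that is affine in each $x_t$. Its coefficients are bounded by a constant depending only on $F,d,L,T$.
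\end{lemma}
\begin{proof}
Every operation below keeps degrees and coefficients bounded independently of $A$. List the points of $A$ as $a_0,\dots,a_L$, with repetitions if necessary. For any coordinates $i_0,\dots,i_L$, the product $\prod_{r=0}^L(u-a_r)_{i_r}$ vanishes on $A$. Hence any polynomial in $u$ can be \emph{reduced} to degree at most $L$ without changing its values on $A$. Other variables are carried along as parameters.

Let $U_t$ be the set of $A$-valued sequences $(a,x_t,\dots,x_T)$ in which all runs but the first have length at least $L$. We show by downward induction on $t$ that any polynomial $F(a,x_t,\dots,x_T)$ agrees on $U_t$ with one that is affine in each of $x_t,\dots,x_T$. No restriction is placed on the degree in $a$. The case $t=T+1$ is trivial.

By the case $t+1$, some $F_0(a,x_{t+1},\dots,x_T)$ of the required form equals $F$ on the part of $U_t$ where $x_t=a$. If $t+L-1>T$, this part is all of $U_t$, and we are done. Otherwise, put $x'=(x_{t+L},\dots,x_T)$, and let $\psi(a,u,x')$ be $F-F_0$ evaluated at $x_t=\dots=x_{t+L-1}=u$. For $(u,x')\in U_{t+L}$ we have $\psi(u,u,x')=0$. For such $(u,x')$, it follows that
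\[
\psi(a,u,x')=\psi(a,u,x')-\psi(u,u,x')=\sum_i(u-a)_i\,\psi_i(a,u,x')
\]
for some polynomials $\psi_i$. Apply the case $t+L$ to the coefficient of each monomial in $a$, so that each $\psi_i$ becomes affine in each vector of $x'$. Then reduce the sum in $u$, and call the result $h(a,u,x')$.

The sum vanishes identically at $u=a$, so $h(a,a,x')=0$ for all $a\in A$ and all $x'$. For $a\in A$ we can therefore write
\[
h(a,u,x')=h(a,u,x')-h(a,a,x')=\sum_i(u-a)_i\,g_i(a,u,x'),
\]
where $g_i$ has degree at most $L-1$ in $u$ and is affine in each vector of $x'$. In each monomial of $g_i$, assign the factors of $u$ to distinct vectors among $x_{t+1},\dots,x_{t+L-1}$, and call the result $\tilde g_i$. The polynomial $\sum_i(x_t-a)_i\tilde g_i$ vanishes when $x_t=a$ and equals $F-F_0$ on the rest of $U_t$. Adding it to $F_0$ completes the induction.

Finally, an $L$-persistent sequence has $x_1=\dots=x_L=u$ and $(u,x_{L+1},\dots,x_T)\in U_{L+1}$. Apply the case $L+1$, reduce in $u$, and distribute the factors of $u$ among $x_1,\dots,x_L$.
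\end{proof}

The second lemma shows that unknown cut-points do not increase the effective dimension.

\begin{lemma}\label{lem:few}
Let $X\subset\mathbb R^{G\times T}$ consist of the arrays with at most $R$ runs in each row. Every $1$-Lipschitz function $\varphi$ on $\mathbb R^{G\times T}$ agrees on $X$ with a sum of Lipschitz functions on $\mathbb R^{G\times T}$, each depending on at most $GR$ entries. The number of summands and their Lipschitz constants are bounded in terms of $G,R,T$.
\end{lemma}
\begin{proof}
Consider the sets $J\subseteq[G]\times\{2,\dots,T\}$ with at most $R-1$ elements in each row, listed in order of nondecreasing size. Let $X_J$ be the set of arrays whose jumps all lie in $J$. Start with the residual $\psi=\varphi$, and suppose that the current residual vanishes on $X_{J'}$ for every $J'$ preceding $J$.

For $e\in\{0,1\}^J$ and any array $x$, define $S_ex\in X_J$ as follows. Row $g$ equals $x_{g,1}$ before its first element of $J$, and it switches to the value $x_{g,c-e(g,c)}$ at each $(g,c)\in J$. Put
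\[
\psi_J(x)=\sum_e(-1)^{|e|}\psi(S_ex).
\]
Each term depends on at most $G+|J|\le GR$ entries. If $x$ has no jump at some element of $J$, the terms cancel in pairs. Thus $\psi_J$ vanishes on every preceding $X_{J'}$.

If $x\in X_J$, then $S_0x=x$. For $e\ne0$, choose a row in which $e$ is nonzero, and let $c$ be the first position in that row with $e(g,c)=1$. Then $S_ex$ has no jump at $(g,c)$, so $\psi(S_ex)=0$. Hence $\psi_J=\psi$ on $X_J$. Replace $\psi$ by $\psi-\psi_J$ and continue. The final residual vanishes on $X$.
\end{proof}

The third lemma converts moment bounds into Wasserstein bounds.

\begin{lemma}\label{lem:int}
Let $\mu,\mu'$ be distributions on a fixed bounded cube in $\mathbb R^m$, and suppose that each coordinate takes at most $K$ values under $\mu$. Let $D=m(K-1)\ge2K$. If all moments of total degree at most $D$ differ by at most $\eta$, then $W_1(\mu,\mu')\lesssim\eta^{1/D}$.
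\end{lemma}
\begin{proof}
We may assume $0<\eta\le1$, and we put $\epsilon=\eta^{1/D}$. Given a $1$-Lipschitz $\varphi$, convolution at scale $\epsilon$ gives a function $\varphi_\epsilon$ with $|\varphi-\varphi_\epsilon|\lesssim\epsilon$ and $|\partial^\beta\varphi_\epsilon|\lesssim\epsilon^{1-|\beta|}$ for $1\le|\beta|\le D$.

Choose distinct nodes $a_{i,1},\dots,a_{i,K}$ in the side of the cube that include the values of coordinate $i$ under $\mu$. The tensor-product interpolant of $\varphi_\epsilon$ on this grid has Newton form
\[
\Phi(x)=\sum_{\beta\in\{0,\dots,K-1\}^m}b_\beta\prod_{i=1}^m\prod_{k\le\beta_i}(x_i-a_{i,k}).
\]
For any ordering of the nodes, the divided differences satisfy $|b_\beta|\lesssim\epsilon^{1-|\beta|}$ when $\beta\ne0$. Therefore
\[
\Big|\int\Phi\,d(\mu-\mu')\Big|\lesssim\epsilon^{1-D}\eta=\epsilon.
\]

Let $q_i(x_i)=\prod_{k=1}^K(x_i-a_{i,k})$ and $\rho(x)=\max_i|q_i(x_i)|^{1/K}$. At a given $x$, order the nodes of coordinate $i$ by increasing distance from $x_i$. This does not change $\Phi$, and it ensures that $\prod_{k\le\beta_i}|x_i-a_{i,k}|\le\rho^{\beta_i}$ and $|b_0-\varphi_\epsilon(x)|\lesssim\rho$. Since $\rho$ is bounded and $D\ge2K$,
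\[
|\Phi(x)-\varphi_\epsilon(x)|\lesssim\sum_{r=1}^D\epsilon^{1-r}\rho^r\lesssim\epsilon+\epsilon^{1-D}\rho^D\lesssim\epsilon+\epsilon^{1-D}\sum_iq_i(x_i)^2.
\]
The polynomial $q_i^2$ has degree $2K$ and integrates to zero under $\mu$, so its integral under $\mu'$ is $\lesssim\eta$. Combining the bounds gives $|\int\varphi\,d(\mu-\mu')|\lesssim\epsilon$. Kantorovich duality completes the proof.
\end{proof}

Now let $\nu,\nu'\in\N$ and $\eta=\|P_\nu-P_{\nu'}\|_1$. We have
\[
\E\|P_{\hat\nu}-P_\nu\|_1\le2\,\E\|\hat P_n-P_\nu\|_1\lesssim n^{-1/2}.
\]
By Jensen's inequality, the upper bounds in the theorem follow from deterministic bounds in terms of $\eta$.

\medskip\noindent\emph{Proof of (a).}
Under $\nu$ and $\nu'$ together, each symptom takes at most $2K\le L+1$ values. Write $F$ as a sum of products over symptoms, and apply Lemma~\ref{lem:mom} to each factor. On both supports, $F$ then equals a polynomial with bounded coefficients that is affine in each $\theta_{j,t}$. Substituting the indicator vector of $y_{j,t}$ for $\theta_{j,t}$ gives a bounded statistic with conditional mean $F(\theta)$. Hence
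\begin{equation}\label{eq:lip}
\Big|\int F\,d(\nu-\nu')\Big|\le c_F\,\eta.
\end{equation}

\medskip\noindent\emph{Proof of (b), upper bound.}
We may assume $\eta\le1$. Use the grouping of $\nu$, which may differ from that of $\nu'$. For each group $g$, the vector $(\theta_{j,t})_{j:s_j=g}$ takes at most $K+K^p$ values over both supports and all visits. A random direction and a union bound give a unit vector $\ell_g$ with $|\ell_g^\top(u-u')|\gtrsim\|u-u'\|$ for all pairs of these values.

Put $x_{g,t}=\ell_g^\top(\theta_{j,t})_{j:s_j=g}$, and let $\zeta,\zeta'$ be the two laws of $x$. The map $\theta\mapsto x$ has a Lipschitz inverse on the union of the supports, so $W_1(\nu,\nu')\lesssim W_1(\zeta,\zeta')$. By \eqref{eq:lip}, the moments of $\zeta$ and $\zeta'$ up to any fixed degree differ by $\lesssim\eta$.

Under $\zeta$, each entry takes at most $K$ values and $x\in X$. We claim that
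\begin{equation}\label{eq:dist}
\int\operatorname{dist}(x,X)\,d\zeta'\lesssim\eta^{1/D}.
\end{equation}
If $G=1$, the left side is zero. If $G\ge2$, then $2R\le D$. Let $\delta_g$ be the $R$th largest absolute increment in row $g$. Deleting all but the $R-1$ largest increments in each row shows that $\operatorname{dist}(x,X)\lesssim\max_g\delta_g$. Also,
\[
\delta_g^{2R}\le\sum_{2\le c_1<\dots<c_R\le T}\ \prod_{r=1}^R(x_{g,c_r}-x_{g,c_r-1})^2.
\]
The polynomial on the right vanishes under $\zeta$, so its integral under $\zeta'$ is $\lesssim\eta$. Jensen's inequality gives \eqref{eq:dist}.

By Lemma~\ref{lem:few}, a $1$-Lipschitz $\varphi$ is a sum of boundedly many Lipschitz functions of $GR$ entries, plus a Lipschitz residual that vanishes on $X$. Lemma~\ref{lem:int} with $m=GR$ controls each summand, and \eqref{eq:dist} controls the residual. Thus $W_1(\nu,\nu')\lesssim\eta^{1/D}$.

\medskip\noindent\emph{Proof of (b), lower bound.}
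Fix a grouping and $R$ periods of length at least $L$, common to all subjects. For small $\epsilon$, let $\lambda_{j,k}$ be the uniform probability vector plus $\epsilon k(1,-1,0,\dots,0)$. Index the $GR$ blocks by $b$, and let the variables $z_b-1$ be independent Binomial$(K-1,1/2)$. Define $\nu_+$ and $\nu_-$ by conditioning on $\sum_b(z_b-1)$ being even or odd.

These laws have disjoint supports at distance $\gtrsim\epsilon$, so $W_1(\nu_+,\nu_-)\gtrsim\epsilon$. The difference of their label distributions is
\[
2^{1-D}\prod_b(-1)^{z_b-1}\binom{K-1}{z_b-1}.
\]
It annihilates any monomial in which some $z_b$ has degree below $K-1$. Hence it annihilates all polynomials of total degree below $D$.

Given the labels, the probability of each response pattern is a polynomial in the $\epsilon z_b$ and is bounded away from zero. The two observed laws therefore differ by $O(\epsilon^D)$ at every pattern. Their Kullback--Leibler divergence for $n$ subjects is $O(n\epsilon^{2D})$. Le Cam's two-point bound, with $\epsilon$ a small multiple of $n^{-1/(2D)}$, proves the lower bound.

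\medskip\noindent\emph{Proof of (c).}
Constants may now depend on $\nu$. It suffices to show that $W_1(\nu,\nu')\lesssim\eta$ for small $\eta$. Fix $j$. The time-averaged law of $\theta_{j,t}$ has $K$ atoms $a_1,\dots,a_K$ under $\nu$, and at most $K$ atoms under $\nu'$. By \eqref{eq:lip}, the latter law converges weakly to the former as $\eta\to0$. It therefore has exactly one atom $a'_k$ near each $a_k$, with mass bounded below, and $\delta=\max_k\|a'_k-a_k\|$ tends to zero.

Apply \eqref{eq:lip} to the time average of
\[
F(u)=(u-a_k)_i\prod_{l\ne k}\frac{\|u-a_l\|^2}{\|a_k-a_l\|^2}.
\]
This gives $|(a'_k-a_k)_i|\lesssim\eta+\delta^2$ for every $k$ and $i$, and hence $\delta\lesssim\eta$.

Move each $a'_k$ to $a_k$, for every symptom. This turns $\nu'$ into a law $\nu''$ on the same finite grid as $\nu$, with $W_1(\nu',\nu'')\lesssim\eta$. On that grid, the indicator of each point is a fixed polynomial. Another application of \eqref{eq:lip} gives $\|\nu-\nu''\|_1\lesssim\eta$, which completes the proof. \qed

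\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103:423--434.
\item Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37:3099--3132.
\item Balsells-Rodas, C., Wang, Y., and Li, Y. (2024). On the identifiability of switching dynamical systems. \emph{ICML}. arXiv:2305.15925.
\item Balsells-Rodas, C., Matsui, T., Mediano, P. A. M., Wang, Y., and Li, Y. (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
\item Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
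\item Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris.
\item Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51:62--95.
\item Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing}, 26:61--71.
\item Gu, Y., Erosheva, E. A., Xu, G., and Dunson, D. B. (2023). Dimension-grouped mixed membership models for multivariate categorical data. \emph{Journal of Machine Learning Research}, 24. arXiv:2109.11705.
\item Hao, N., Niu, Y. S., and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electronic Journal of Statistics}, 17. arXiv:2108.09431.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46:2844--2870.
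\item Kang, K. and Gu, Y. (2024). A blockwise mixed membership model for multivariate longitudinal data: Discovering clinical heterogeneity and identifying Parkinson's disease subtypes. arXiv:2410.01235.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.
\item Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling}, 11.
\item M\"uller, H.-G. and Stadtm\"uller, U. (1999). Discontinuous versus smooth regression. \emph{Annals of Statistics}, 27:299--337.
\item Pham, T., Le, D., Rinaldo, A., and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47:2704--2733.
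\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007.
\end{list}

\end{document}
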